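\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}{\noindent{\bf Proof.}\rm}{\hfill$\blacksquare$\bigskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The mirror game for partners who share no secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mirror game two sides alternate in declaring numbers from $[1,n]$, and a side that repeats a number loses. Feige showed that a secret random string, kept in read-only memory, lets the first player tie with high probability using polylogarithmic memory. We consider a side made of two partners whose secret strings are independent.

Suppose that in every round Bob declares $a+c$ numbers, then Alice declares $a$ numbers, and then her partner Carol declares $c$ numbers. The partners have no other means of communication. For all constants $1\le c\le a$, we show that the memory they need in order to tie with probability $1-o(1)$ against a computationally unbounded Bob is $n^{c/(a+c)\pm o(1)}$. Thus every rational exponent in $(0,\frac12]$ occurs.

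We also consider the original game, with Alice handing her side over to Carol at halftime in a conversation that Bob overhears. Polynomial time partners with $o(n)$ memory can tie this game with probability $1-o(1)$ against every polynomial size Bob if and only if there is a key agreement protocol secure against polynomial size eavesdroppers.
\end{abstract}

\section{Introduction}

In the {\em mirror game} of Garg and Schneider~\cite{GS}, Alice and Bob alternate in declaring numbers from $[1,n]$, where $n$ is even and Alice starts. Whoever repeats a number loses, and if the numbers run out the game is a tie. Bob needs almost no memory, since he can fix a perfect matching and answer every number by its mate. A deterministic Alice needs $\Omega(n)$ bits~\cite{GS}, and Magen and Naor~\cite{MaN} proved the same for a randomized Alice whose memory is visible to Bob.

A long secret changes the picture. Given a secret random matching whose storage is free, Alice can tie with high probability using $\tilde O(\sqrt n)$ bits~\cite{GS}. Feige~\cite{F} reduced this to $O(\log^3 n)$ when the matching comes as a random list, and observed that a read-only random string is enough. Menuhin and Naor~\cite{MeN} noted that against an efficient Bob the string may be pseudorandom. Chakrabarti and Stoeckl~\cite{CS} proved that such a string gives an exponential saving in the related problem of finding a missing item.

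For the original game, the best known bounds in each of these models are either polylogarithmic or linear. Garg and Schneider also defined games in which each side declares several numbers per turn, and asked, for deterministic strategies, whether an intermediate complexity such as $\sqrt n$ ever occurs. We show that intermediate complexities do occur in Feige's model, once a side consists of two players.

Fix positive integers $a,c$, let $k=a+c$, and let $n$ be a multiple of $2k$. In every round of the {\em team game}, Bob declares $k$ numbers, then Alice declares $a$ numbers, and then Carol declares $c$ numbers. Alice and Carol form a team, which loses if either of them repeats a number. Everybody hears all declarations, and there is no other communication. Each partner has her own memory and her own read-only random string, which includes all her coins and is not counted as memory. The two strings are independent. Bob knows the strategies, but sees neither the strings nor the memories.

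If the partners had the same string, polylogarithmic memory would suffice (see Section~\ref{sec:discuss}). With independent strings the answer is a power of $n$.

\begin{theorem}\label{thm:main}
Let $\alpha=c/(a+c)$, and consider the team game against a computationally unbounded Bob.
\begin{enumerate}
\item The team has a polynomial time strategy that ties with probability at least $1-\frac1n$ and uses $n^{\alpha}(\log n)^{O(1)}$ memory.
\item Every strategy that ties with probability $1-o(1)$ against every Bob uses at least $n^{\min(\alpha,1-\alpha)-o(1)}$ memory.
\end{enumerate}
Hence for $c\le a$ the memory required is $n^{\alpha\pm o(1)}$. For $a=c=1$ it is $n^{1/2\pm o(1)}$.
\end{theorem}

The exponent can be explained as follows. Alice holds a secret matching, and lets a backlog of $m$ unanswered numbers build up. Her choice of $a$ answers from the backlog carries about $a\log m$ bits. Directing Carol to $c$ further answers takes about $c\log(n/m)$ bits. These quantities agree at $m=n^\alpha$. The lower bound has to allow for much more than this. In particular, each partner might hold a different part of the secret.

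Our second result concerns partners who play one after the other. The {\em relay game} is the original mirror game, in which the declarations of the first player are made by Alice during the first half and by Carol during the second half. At halftime the two may hold any conversation, which Bob overhears. A strategy for the team is {\em efficient} if it runs in time polynomial in $n$, and its memory bound can be computed in such time. An {\em efficient} adversary is a family of polynomial size circuits. A {\em key agreement protocol} lets two polynomial time parties, talking in public, agree on a key that efficient eavesdroppers cannot distinguish from random.

\begin{theorem}\label{thm:relay}
The following statements are equivalent.
\begin{enumerate}
\item A key agreement protocol exists.
\item For every $\epsilon>0$, the relay game has an efficient strategy that uses $O(n^\epsilon)$ memory and private coins, but no read-only strings, and that for every efficient Bob ties with probability at least $1-\frac1n$ for large $n$.
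\item The relay game has an efficient strategy that uses $o(n)$ memory and independent read-only random strings, and ties with probability $1-o(1)$ against every efficient Bob.
\end{enumerate}
Moreover, no strategy with $o(n)$ memory and independent strings ties with probability $1-o(1)$ against every unbounded Bob.
\end{theorem}

The main point is that (3) implies (1). Any efficient way of handing over the game in sublinear memory yields key agreement, whether or not it attempts to transmit a key.

Several ingredients of the proofs come from earlier work. Our samplers combine power sums with sets of doubling sizes, as in~\cite{F} and in $\ell_0$-sampling~\cite{JST}. Signalling to a partner through one's moves, one block ahead, appears in~\cite{GHN}. A randomly playing Bob, and an estimate like the first part of Lemma~\ref{lem:survive}, are used in~\cite{MaN}. The principle that a small memory cannot produce many unseen numbers underlies~\cite{CGS,CS}. Lemma~\ref{lem:matching} contains a dictatorship argument in the spirit of~\cite{FKN}. Resampling a party's secret given a public transcript is a standard step in attacks on key agreement~\cite{IR}.

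\section{Proof of the upper bound}\label{sec:upper}

A number is {\em free} if it has not been declared. Let $\lambda=\lceil K\log n\rceil$ for a sufficiently large constant $K$. We use two known facts~\cite{GS,F}. First, if at most $j$ members of a given set are free, they can be recovered in polynomial time from their count and their first $j$ power sums modulo a prime in $(n,2n]$. These can be maintained in $O(j\log n)$ bits. Second, a read-only random string of polynomial length gives logarithmic space access to polynomially many independent random permutations, with negligible failure probability.

\begin{lemma}\label{lem:sampler}
There is a streaming algorithm (a {\em sampler}) that uses a read-only random string and $O(\lambda^3)$ memory, and can be asked once for a free number. If the declarations before the request and the time of the request are independent of its string, it returns a uniformly random free number, except with probability $n^{-5}$.
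\end{lemma}

\begin{proof}
Order $[1,n]$ at random. For each of the prefixes of lengths $1,2,4,\ldots,n$, maintain the count and $\lambda$ power sums of its free numbers. Return the first free number in the order. This fails only if some prefix has more than $\lambda$ free numbers and the preceding prefix has none. For each prefix this has probability at most $2^{-\lambda}$.
\end{proof}

A sampler has no effect on the game before it is used, so the independence assumption will always hold. We now prove part~1 of Theorem~\ref{thm:main}.

\medskip

\begin{proof}
Let $n$ be large, and put
\[
L=\lceil n^\alpha\lambda^3\rceil,\qquad B=\lceil n/L\rceil,\qquad T=\lfloor L/(10k\lambda)\rfloor .
\]
Each partner keeps $O(L\lambda^5)$ samplers, and enough power sums to recover the free set once it has at most $L\lambda^5$ members. Alice also has a uniformly random perfect matching $M$. A {\em hole} is a free number whose mate has been declared. Alice stores all holes. Every declaration either removes a hole or creates one.

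The game is divided into $O(\log n)$ {\em epochs}. An epoch that starts with $m>L\lambda^5$ free numbers ends with the first round after which at most $0.9m$ are free. After the last epoch both partners know the free set and finish safely. We describe one epoch.

\paragraph{Cells.} In the first $L$ rounds, the {\em setup rounds}, both partners declare sampled numbers. Cut $[1,n]$ at the multiples of $B$, and at Alice's first number in each setup round. This gives at most $3L$ intervals, called {\em cells}, of length at most $B$. Both partners store them. Except with probability $n^{-5}$, every cell then has at most $\lambda m/L$ free numbers, and the median of Alice's $L$ cuts has at least $0.4m$ of the initially free numbers on either side. The first claim follows from a union bound over intervals, and the second from Azuma's inequality.

\paragraph{Generations.} After the setup the team performs a sequence of {\em steps}, grouped into {\em batches} $1,2,\ldots$ of $T$ steps each. Some of the holes created after the setup are {\em enrolled}. The {\em lead} is the number of holes enrolled so far in the epoch, minus $k$ times the number of completed steps. A new hole is enrolled if the lead is below $3k$. A step will be started only if the lead is at least $k$, so the lead stays in $[0,3k]$.

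The enrolled holes are grouped, in order of creation, into {\em generations} $1,2,\ldots$ of $kT$ holes each. Generations with nonpositive index are empty. Generation $g$ is complete by the end of batch $g$. An enrolled hole is {\em live} until it is declared or retired. What remains of generation $g$ is retired at the end of batch $g+3$, or at the end of the epoch if that comes first. So at most five generations have live holes at any time. Holes that are not live are {\em spare}.

The {\em profile} of a generation specifies how many of its holes were created in each cell. There are at most $\binom{kT+3L}{kT}\le\Lambda^T$ profiles, for some integer $\Lambda=O(\lambda^k)$. We write a profile as $T$ symbols from $[1,\Lambda]$. In batch $g$, each step passes to Carol one symbol of the profile of generation $g-1$. Meanwhile Alice declares holes of generation $g-2$, and Carol declares holes of generation $g-3$. They do so in {\em coded rounds}, described below.

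Any other declaration of a live hole, by any player, is a {\em theft}. Alice reports each theft in a message that gives its generation and its cell. From the profiles, the coded rounds and the messages delivered so far, Carol keeps a table of the number of live holes of generations $g-2$ and $g-3$ in each cell. Alice keeps a copy. A cell is {\em open} if the table shows a live hole of generation $g-2$ in it.

\paragraph{Rounds.} Apart from the setup there are two kinds of rounds.

\begin{description}
\item[Plain round.] Both partners declare sampled numbers. Alice draws samples until her first number is outside the open cells and on the side of the median that she wants. This sends one bit to Carol. The open cells contain at most $kT\lambda m/L\le m/10$ free numbers, so a sample is acceptable with probability at least $0.1$, and $\lambda$ samples suffice except with probability $n^{-5}$. A message consists of the bit $1$ and a word of fixed length $O(\lambda)$. A round that sends the bit $0$ outside a message is {\em idle}.

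\item[Coded round.] This requires at least $c$ live holes in generation $g-3$, and at least $T/(2\lambda)$ open cells. Let $D_1,\ldots,D_c$ be the cells of the first $c$ live holes of generation $g-3$ in cell order. Alice chooses distinct live holes $z_i\in D_i$ of this generation uniformly at random. She encodes their positions within their cells, together with the next profile symbol, as a sequence of $a$ distinct open cells. In each of these cells she declares a uniformly random live hole of generation $g-2$. Carol decodes, and declares $z_1,\ldots,z_c$.
\end{description}

Carol tells the two kinds apart by whether Alice's first number is in an open cell. The encoding exists because there are $\Omega(n^{ac/k}\lambda^a)$ sequences of open cells, whereas $B^c\Lambda=O(n^{ac/k}\lambda^{a-2c})$.

After Bob's declarations in a round, Alice decides as follows. If a message is unfinished or a theft is unreported, she sends the next message bit. Otherwise, if the lead is below $k$, she plays an idle round. Otherwise she starts the next step; note that the table is then up to date. The step is a single coded round if the requirements for one are met. If they are not, the step {\em fails}, and consists of a message containing its profile symbol. Every number declared by the team is free. It remains to bound the number of holes and of samplers used.

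\paragraph{Thefts.} Give Bob the following extra information: the output of every sampler used, the cell and generation of every newly enrolled hole, the identity of every hole as soon as it is spare, and, for each declared number, whether it was live and in which generation. This information determines all the decisions of the team, apart from the random choices in coded rounds. We claim that conditioned on Bob's information, the live holes are placed uniformly among the free numbers that are not spare, subject to the known count for each cell and generation. Moreover, given the holes, $M$ is a uniform matching on the other free numbers.

The claim follows by induction. Revealing the status of a number chosen from Bob's information preserves uniformity. So does revealing a random live hole of a given cell and generation, or revealing an entire generation. Finally, a new hole is uniform among the free numbers that were not holes, and its probability of falling in a given cell depends only on the known counts.

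Stop the analysis if the number of holes ever exceeds $m/3$. We shall see that outside the exceptional events below this never happens. A new hole falls in a given cell with probability at most $2\lambda/L$, and $kT\cdot2\lambda/L\le1/5$. So except with probability $n^{-5}$, no generation puts more than $\lambda$ holes in one cell. Stop also if this fails.

Consider a declaration of a number that is not spare, other than a declaration by the team in a coded round. If its cell has $r$ free numbers that are not spare, it is a theft with conditional probability at most $5\lambda/r$. In each cell, each value of $r$ arises in this way at most once. These probabilities therefore sum to at most $3L\cdot5\lambda(1+\ln n)$ over the epoch. By the Chernoff bound for adapted sequences, the epoch has $O(L\lambda^2)$ thefts, except with probability $n^{-5}$.

\paragraph{Accounting.} Let $d_g$ be the number of thefts from generation $g$, and consider a batch $g\ge4$. Generation $g-2$ has at least $T-d_{g-2}$ live holes throughout the batch. So there are enough open cells unless $d_{g-2}>T/2$. Alice declared at most $aT$ holes of generation $g-3$, which leaves at least $cT-d_{g-3}$ for Carol. Hence at most $2d_{g-2}+d_{g-3}$ steps of the batch fail. Adding the first three batches, an epoch has $O(L\lambda^2)$ failed steps, and thus $O(L\lambda^3)$ message rounds.

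Divide time into periods, each running from one decision of Alice to the next. A period contains $2k$ declarations. In a period that starts with an idle or a coded round, every new hole is enrolled, by the choice of the thresholds $k$ and $3k$. So holes are created as spare only around setup and message rounds, $O(1)$ for each such round. Retirement adds at most $k$ spare holes per failed step, and at most $5kT$ at the end of the epoch. Over the whole game, $O(L\lambda^4)$ holes become spare. The number of holes is therefore always $O(L\lambda^4)=o(m)$, as promised.

Finally we count idle rounds. An idle period raises the lead by $2k$, minus the number of holes declared in it. A coded period lowers the lead by the number of holes that Bob declares in it. A message period lowers it by at most $k$. The lead is bounded, and each declared hole counted here is a theft or is spare. So there are $O(L\lambda^4)$ idle rounds in the game.

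Thus $O(L\lambda^5)$ samplers suffice, and the memory is $O(L\lambda^8)$. The exceptional events have total probability below $1/n$.
\end{proof}

\section{The matching behind a strategy}\label{sec:matching}

Both remaining proofs need to extract a matching from an arbitrary strategy. In this section a round consists of $k$ declarations by Bob followed by $k$ by the team. The relay game is included by taking $k=1$ and starting after the opening declaration; its last round then consists of Bob's declaration alone.

The {\em state} of the team is the content of both memories between rounds. It has $s\ge\log n$ bits. Once the strings are fixed the team is deterministic. It may know the round number, and its computation within a round is unrestricted. A repetition by the team is a {\em fault}. It is convenient to let a referee make all the team's declarations from the first fault on, by choosing the smallest free number, so that every game runs to the end.

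The {\em random Bob} always declares a uniformly random free number. {\em Time $m$} is the start of the round at which $m$ numbers are free, with $m$ rounded to a possible value. The free set at that time, against the random Bob, is $R_m$. The {\em past at time $m$} consists of both strings and everything that has happened until then, including any auxiliary coins tossed. We assume that the team faults with probability $o(1)$ against the random Bob, and against a Bob who plays randomly until a given time and afterwards always declares the smallest free number.

Fix times $u>r$ and the past at time $u$. We compare the real play after time $r$ with an imaginary one. The team starts from a given state $\sigma$, and a {\em blind Bob} chooses uniformly among the members of $R_u$ that have not been declared since time $r$. Let $2k\ell\le r$. A list $b$ of declarations for Bob in $\ell$ rounds is {\em consistent with $\sigma$} if $b$ and the team's replies are $2k\ell$ distinct members of $R_u$. We denote their set by $S(\sigma,b)$. Write $(j)_k=j(j-1)\cdots(j-k+1)$. The blind Bob produces each consistent list with probability
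\[
\pi=\prod_{i=0}^{\ell-1}\frac1{(u-2ki)_k}.
\]
In particular, for each $\sigma$ there are at most $1/\pi$ consistent lists.

\begin{lemma}\label{lem:survive}
Condition on the past at time $u$, and let $p=(r+2k)/(u+2k)$.
\begin{enumerate}
\item Every fixed set $Y$ satisfies $\Pr[Y\subseteq R_r]\le p^{|Y|/2}$.
\item Let $b$ be consistent with $\sigma$, and let $Z$ be a fixed set disjoint from $S(\sigma,b)$. The probability that the state at time $r$ is $\sigma$, that the random Bob then declares $b$, that no fault has occurred by the end of these rounds, and that $Z\subseteq R_r$, is at most $\pi p^{|Z|/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j$ range over $r+2k,r+4k,\ldots,u$. A set of size $t\le r$ survives only if Bob avoids it in every round. This has probability at most $F(t)=\prod_j (j-t)_k/(j)_k$. For $t+z\le r$ we have
\[
\frac{F(t+z)}{F(t)}\le\prod_j\Big(1-\frac zj\Big)^k\le\exp\Big(-zk\sum_j\frac1j\Big)\le p^{z/2}.
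\]
Taking $t=0$ gives part~1. For $t=2k\ell$ the product telescopes to $F(2k\ell)=\pi\prod_{i<\ell}(r-2ki)_k$. The event in part~2 requires $S(\sigma,b)\cup Z\subseteq R_r$, which has probability at most $F(2k\ell)p^{|Z|/2}$. Given the past at time $r$, Bob declares $b$ with probability at most $1/\prod_{i<\ell}(r-2ki)_k$. Multiply the two bounds.
\end{proof}

\begin{lemma}\label{lem:density}
Let $\mathcal E$ be a family of subsets of $R_u$ that is determined by the past at time $u$, with $s+\log|\mathcal E|=o(r)$. With probability $1-o(1)$, every $E\in\mathcal E$ satisfies $|E\cap R_r|/r=|E|/u\pm o(1)$.
\end{lemma}

\begin{proof}
Fix a small $\beta>0$ and let $\ell=\lfloor\beta r/(2k)\rfloor$. Call a list {\em skewed} if, for some $E\in\mathcal E$, the fraction of its entries in $E$ differs from $|E|/u$ by more than $3\beta$. Each declaration of the blind Bob is in $E$ with conditional probability $|E|/u\pm2\beta$. By Azuma's inequality he produces a skewed consistent list with probability at most $|\mathcal E|e^{-\Omega(\beta^3r)}$. Apply Lemma~\ref{lem:survive} with $Z=\emptyset$, sum over the $2^s$ states, and add the probability of a fault. This shows that the real list is skewed with probability $o(1)$.

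On the other hand, each real declaration is in $E$ with conditional probability $|E\cap R_r|/r\pm2\beta$. So if the two densities of some $E$ differ by more than $6\beta$, the real list is skewed with conditional probability $1-o(1)$. Such a difference therefore has probability $o(1)$.
\end{proof}

A {\em $\theta$-sample} of a set contains each member independently with probability $\theta$. From now on $\theta=1/10$.

\begin{definition}\label{def:matching}
Fix a constant $0<\kappa<1$, let $V=R_{\kappa n}$, and condition on the past at that time. A {\em trial} on $X\subseteq V$ is the following continuation of the game. Bob orders $V$ at random, with $X$ first, and always declares the first free number. The trial stops at the first boundary between rounds at which no member of $X$ is free. Let $S(X)$ be the set declared in the trial, or $\emptyset$ if there is a fault in or before the trial. For a $\theta$-sample $X$ and distinct $x,y\in V$, let
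\[
I(y,x)=\Pr[y\in S(X)\mid y\notin X,\ x\in X]-\Pr[y\in S(X)\mid y\notin X,\ x\notin X].
\]
The {\em induced matching} $M$ consists of the pairs $\{x,y\}$ such that $I(y,x),I(x,y)\ge0.9$, and $I(y,z),I(x,z)\le0.1$ for all $z\in V\setminus\{x,y\}$.
\end{definition}

The induced matching need not be perfect. It is determined by the past at time $\kappa n$, and yet it describes the free set much later in the game.

\begin{lemma}\label{lem:matching}
If $s=o(m)$ and $m=o(n)$, then the expected number of members of $R_m$ that have no $M$-mate in $R_m$ is $o(m)$.
\end{lemma}

\begin{proof}
Let $v=|V|$ and $q=\sqrt{m/v}=o(1)$. All expectations of sizes of sets include the choice of the past.

\paragraph{Step 1: clocks.} Give each member of $V$ an independent exponential clock of rate $1$. Realize the random Bob by letting him declare the free number with the smallest clock. By memorylessness, each of his choices is uniform. The increase in clock value since his previous choice is an independent exponential, whose rate is the number of free numbers. The clock of a number declared by the team exceeds the current value by an independent exponential of rate $1$. Consequently, the clock values listed in order of declaration are independent of the strings and of the sequence of declarations.

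Let $W$ be the set of numbers with clock above $\ln(1/q)$. It is a $q$-sample of $V$. Let $R\subseteq W$ be the free set at the first boundary between rounds at which all free numbers are in $W$. Bob's first clock value after time $r$ is a sum of independent exponentials, with mean $\frac12\ln(v/r)+O(1/r)$ and variance $O(1/r)$. For fixed $\beta>0$, Chebyshev's inequality gives $\Pr[|R|<(1-\beta)m]=o(1)$, and $\Pr[|R|>tm]=O(1/(tm\ln^2t))$ for $t\ge1+\beta$. One of $R$ and $R_m$ contains the other, so integrating over $t$ gives
\begin{equation}\label{eq:clock}
\E|R\,\triangle\,R_m|=o(m).
\end{equation}
A trial on a $\theta$-sample is itself an initial part of a game against the random Bob. By the same calculation, its final free set differs from that game's $R_{(1-\theta)^2v}$ in an expected $o(n)$ numbers.

\paragraph{Step 2: a trial finds few members of $R$.} Form $X$ by keeping each member of $V\setminus W$ with probability $\theta/(1-q)$. Then $X$ is a $\theta$-sample of $V$. Alongside the real game, run a trial on $X$ with a fresh random order. We claim that
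\begin{equation}\label{eq:few}
\E|S(X)\cap R|=o(m).
\end{equation}
Condition on the strings, on the clock values in order of declaration, and on the positions in this order of the first, second, \ldots\ members of $X$. The real Bob is still random, and the number $\ell$ of rounds from $V$ to $R$ is now fixed. We may assume that $R\ne\emptyset$.

The state $\sigma$ at time $v$ and Bob's list $b$ for these $\ell$ rounds determine $X$ and its order. By simulation they determine all rounds of a faultless trial except possibly the last, because in those rounds Bob declares only members of $X$. Let $Z(\sigma,b)$ be the set of numbers outside $S(\sigma,b)$ that are declared in these simulated rounds. If neither play has a fault, then $Z(\sigma,b)\subseteq V$ and $|S(X)\cap R|\le|Z(\sigma,b)|+2k$. If the trial has a fault, then $S(X)$ is empty.

Apply part~2 of Lemma~\ref{lem:survive}, with $u$ the start of the game and $r=v$, and sum over $\sigma$ and $b$. The probability that the real game has no fault and $|S(X)\cap R|\ge z+2k$ is at most $2^s(\kappa+o(1))^{z/2}$. This contributes $O(s)$ to the expectation. Faults in the real game contribute $o(m)$, by~(\ref{eq:clock}). This proves~(\ref{eq:few}).

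\paragraph{Step 3: most numbers depend on one other number.} For $X\subseteq V\setminus\{y\}$, let $f_y(X)=\Pr[y\in S(X)]$, and let $\mu_y$ be the mean of $f_y$ on a $\theta$-sample. Apart from faults, $y$ survives a trial with probability $(1-\theta)(1-\mu_y)$. Apply Lemma~\ref{lem:density} to the trial, with the set $\{y:\mu_y>\theta\}$ and its complement. A fraction $(1-\theta)^2$ of each set survives, up to $o(n)$ numbers. Hence $\E\sum_y|\mu_y-\theta|=o(n)$.

Fix a small $\beta>0$, and call $y$ {\em typical} if $|\mu_y-\theta|\le\beta$. An expected $o(n)$ numbers are not typical. By Lemma~\ref{lem:density} and~(\ref{eq:clock}), an expected $o(m)$ of them are in $R$. Expand
\[
f_y(X)=\sum_{J\subseteq V\setminus\{y\}}\hat f(J)\prod_{x\in J}(1_{x\in X}-\theta).
\]
Here $\hat f(\emptyset)=\mu_y$ and $\hat f(\{x\})=I(y,x)$. Since $0\le f_y\le1$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
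\sum_{J\ne\emptyset}\hat f(J)^2(\theta(1-\theta))^{|J|}\le\mu_y(1-\mu_y).
\end{equation}
In particular $\sum_xI(y,x)^2\le1+O(\beta)$ for typical $y$. Let $\phi(y)$ be an $x$ that maximizes $I(y,x)$. Call $y$ {\em good} if it is typical and $I(y,\phi(y))\ge1-50\beta$.

Given $W$ with $y\in W$, the probability that $y\in S(X)$ is
\[
h_y=\sum_J\hat f(J)\prod_{x\in J}\xi_x,
\]
where $\xi_x=-\theta$ for $x\in W$, and $\xi_x=\theta q/(1-q)$ otherwise. The $\xi_x$ are independent, with mean $0$ and with second and fourth moments $O(q)$. Given the past at time $v$ and $W$, the trial is independent of the real game. So by~(\ref{eq:few}), an expected $o(m)$ members $y$ of $R$ have $h_y>\beta$.

Let $y$ be typical, and call $x$ {\em large} if $|I(y,x)|\ge\beta^3$. There are $O(\beta^{-6})$ large numbers. We use the following observations.
\begin{enumerate}
\item By~(\ref{eq:parseval}), the terms of $h_y$ with $|J|\ge2$ have total variance $O(q^2)$. Their sum exceeds $\beta$ in absolute value with probability $o(q)$.
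\item The sum of $I(y,x)\xi_x$ over all $x$ that are not large has fourth moment $O(\beta^6q+q^2)$. It exceeds $\beta$ in absolute value with probability $O(\beta^2q)+o(q)$.
\item The linear terms of the large numbers outside $W$ sum to $o(1)$.
\item With probability $1-o(q)$, at most one large number is in $W$.
\end{enumerate}
Outside these exceptional events, $h_y\le\beta$ forces a large $x\in W$ with $\theta I(y,x)\ge\theta-5\beta$. Then $y$ is good, and~(\ref{eq:parseval}) shows that $x=\phi(y)$.

The event $y\in W$ has probability $q$ and is independent of the exceptional events for $y$. Therefore all but an expected $O(\beta^2m)+o(m)$ members of $R$ belong to
\[
R^*=\{y:\ y\mbox{ is good},\ y\in W,\ \phi(y)\in W\}.
\]
Now let $\beta$ tend to zero sufficiently slowly. The expected size of $R^*$ is $q^2$ times the expected number of good numbers, and so is at most $m$. Comparing with~(\ref{eq:clock}), we conclude that all but an expected $o(n)$ members of $V$ are good, and that
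\begin{equation}\label{eq:star}
\E|R_m\,\triangle\,R^*|=o(m).
\end{equation}

\paragraph{Step 4: the dependence is mutual.} Let $D$ tend to infinity slowly, and let $H$ be the set of numbers with more than $D$ preimages under $\phi$. For $J\subseteq H$, let $E_J$ be the set of good $y$ with $\phi(y)\in J$. There are at most $2^{n/D}$ such sets. By Lemma~\ref{lem:density}, with probability $1-o(1)$ a fraction $(1-\theta)^2$ of every one of them survives a trial, up to $o(n)$ numbers. However, by the definition of goodness, only an expected $o(n)$ members of $E_{H\cap X}$ survive the trial on $X$. Hence $\theta\,\E|E_H|=\E|E_{H\cap X}|=o(n)$.

Next, suppose that from time $m$ on Bob declares the smallest free number. If there is no fault, $R_m$ is determined by the state at time $m$ and the set of Bob's remaining declarations. So with probability $1-o(1)$, $R_m$ belongs to a family of at most $2^s\binom n{\lceil m/2\rceil}=q^{-(1+o(1))m}$ sets of size $m$, and this family depends only on the strings. For each $Y$ in the family, the probability that $W$ contains $t$ members of $Y\cup\phi(Y)$ is at most $2^{2m}q^t$. By a union bound, $W$ contains at most $m+o(m)$ members of $R_m\cup\phi(R_m)$, with probability $1-o(1)$. By~(\ref{eq:clock}) it contains $m-o(m)$ members of $R_m$. Together with~(\ref{eq:star}), this gives
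\begin{equation}\label{eq:image}
\E|(\phi(R^*)\cap W)\setminus R^*|=o(m).
\end{equation}

Let $Q$ be the set of good $y$ with $\phi(y)\notin H$ and $\phi(\phi(y))\ne y$. For $y\in Q\cap R^*$, either $\phi(y)$ is counted in~(\ref{eq:image}), or $y,\phi(y),\phi(\phi(y))$ are three distinct members of $W$. Thus
\[
q^2\,\E|Q|=\E|Q\cap R^*|\le D\cdot o(m)+q^3n=o(m),
\]
if $D$ grows slowly enough. So $\E|Q|=o(n)$.

For all but an expected $o(n)$ numbers $y$, we now know that $\phi(\phi(y))=y$ and that both $y$ and $\phi(y)$ are good. By~(\ref{eq:parseval}), such a pair belongs to $M$. Therefore $R^*$ differs in an expected $o(m)$ numbers from the union of the pairs of $M$ inside $W$. The lemma follows from~(\ref{eq:star}).
\end{proof}

One consequence is that random play filters out wrong guesses about $M$.

\begin{lemma}\label{lem:filter}
Let $s=o(m)$ and $m=o(n)$, and fix $0<\delta<1$. Let $G$ be a matching inside $R_m$ that is determined by the past at time $m$. The expected number of pairs of $G\cap M$ inside $R_{\delta m}$ is $\delta\,\E|G\cap M|\pm o(m)$. The expected number of pairs of $G\setminus M$ inside $R_{\delta m}$ is at most $\delta^2\,\E|G\setminus M|+o(m)$.
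\end{lemma}

\begin{proof}
By Lemma~\ref{lem:matching} we may disregard the members of $R_{\delta m}$ that have no $M$-mate in it. The first assertion then follows from Lemma~\ref{lem:density}, applied to the union of the pairs of $G\cap M$. A pair of $G\setminus M$ and the mates of its members are four distinct numbers. By Lemma~\ref{lem:survive} they all survive with probability at most $\delta^2+o(1)$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

Let $\omega=\min(\alpha,1-\alpha)$. Suppose that a strategy for the team game faults with probability $o(1)$ against every Bob, and that $s\le n^{\omega-2\epsilon}$ for some fixed $0<\epsilon<\omega/2$ and infinitely many $n$. We consider only these $n$. Throughout the section $m=\Theta(n^{\omega-\epsilon})$, and $M$ is the induced matching for $\kappa=1/2$.

We first show that Bob cannot guess pairs of $M$, and then that each partner can. Repeated guessing will make the knowledge of the two partners overlap, and what both of them know can be guessed by Bob.

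\begin{lemma}\label{lem:noguess}
If a matching $G$ inside $R_m$ is computed from the transcript up to time $m$ and independent coins, then $\E|G\cap M|=o(m)$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Let $\ell=\lceil6\delta^{3/2}m\rceil$ and $h=\lceil k/2\rceil$. Since $k\ge2$, we have $k\ge3h/2$. Bob computes $G$ and continues randomly until time $\delta m$. Suppose that at least $2k\ell$ pairs of $G$ are then entirely free. In each of the next $\ell$ rounds, he takes the first $h$ pairs that are still entirely free, and declares the first $k$ of their members. This is possible because a round spoils at most $2k$ pairs.

If there is no fault, these rounds produce $2k\ell$ members of $R_{\delta m}$. Given the past at time $m$, these members are determined by the state at time $\delta m$ and by the set of $h\ell$ pairs used. By Lemma~\ref{lem:survive}, the probability that $R_{\delta m}$ contains any set of $2k\ell$ numbers described in this way is at most
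\[
2^s\Big(\frac{em}{h\ell}\Big)^{h\ell}(\delta+o(1))^{k\ell}\le2^s\Big(\frac e6+o(1)\Big)^{h\ell}=o(1).
\]
So with probability $1-o(1)$, fewer than $2k\ell$ pairs of $G$ lie inside $R_{\delta m}$. By Lemma~\ref{lem:filter}, $\E|G\cap M|\le12k\sqrt\delta\,m+o(m)$. This holds for every $\delta$.
\end{proof}

Let $A$ and $C$ be the strings of Alice and Carol. Consistency with a transcript is the conjunction of a condition on $A$ and a condition on $C$. Hence the strings are independent given the transcript. Write $M(A,C)$ for the induced matching, suppressing its dependence on the transcript.

To form {\em Carol's guess at time $m$}, draw $A'$ from the distribution of $A$ given the transcript so far, and take the pairs of $M(A',C)$ inside $R_m$. Alice's guess is defined symmetrically. The guesses exist only in the analysis, and do not affect the play.

\begin{lemma}\label{lem:guess}
Let $\eta=\epsilon^2/768$. Let $U\subseteq R_m$ be determined by the transcript up to time $m$, and be either empty or of size at least $m/3$. For either partner, the expected number of pairs of $M$ that meet $U$ and belong to her guess at time $m$ is at least $\eta m\Pr[U\ne\emptyset]-o(m)$.
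\end{lemma}

\begin{proof}
We use the following counting fact. Let $\mathcal F$ be a family of at most $n^{O(m)}$ sets of size at most $m$, determined by the strings. Then with probability $1-o(1)$, every $S\in\mathcal F$ with $S\subseteq R_m$ meets at most
\begin{equation}\label{eq:count}
\frac{\log|\mathcal F|}{\log(n/m)}+o(m)
\end{equation}
pairs of $M$. To see this, condition on the past at time $n/2$. By Lemma~\ref{lem:survive}, the probability that $t$ of the pairs meeting a given $S$ lie inside $R_m$ is at most $2^m(3m/n)^t$. Take a union bound over $\mathcal F$. By Lemma~\ref{lem:matching}, with probability $1-o(1)$ only $o(m)$ pairs meet $R_m$ without lying inside it.

We treat Carol's guess. The argument for Alice is the same, since it uses only that the other partner declares at most $(1-\omega)k$ numbers per round. Write $M'=M(A',C)$. The triple consisting of $A'$, $C$ and the transcript is distributed as in a real game. So all our lemmas apply to it as well.

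Suppose that $U\ne\emptyset$. Put $\rho=\epsilon/48$, $\ell=\lfloor\rho m/(8k)\rfloor$ and $w=k\ell$. Let $X$ be a $\rho$-sample of $U$, which has at least $2w$ members with probability $1-o(1)$. Continue the game for $\ell$ rounds {\em with the strings $A'$ and $C$}, letting Bob always declare the smallest free member of $X$. With probability $1-o(1)$ there is no fault, and we obtain a set $S\subseteq R_m$ of $2w$ numbers. We describe $S$ in two ways.

\begin{enumerate}
\item Given $A'$ and $C$, the set $S$ is determined by the state and the set of Bob's $w$ declarations. These take $w\log(n/m)+O(m)$ bits. By~(\ref{eq:count}) for the strings $A',C$, the set $S$ meets at most $w+o(m)$ pairs of $M'$. With probability $1-o(1)$, at most $\rho^2m/2+o(m)$ pairs of $M'$ lie inside $X$. So Bob's declarations alone meet at least $w-\rho^2m/2-o(m)$ pairs. It follows that at most $\rho^2m+o(m)$ members of $S$ are outside $X\cup M'(X)$.

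\item Given $C$ alone, the set $S$ is determined by Carol's memory, the set of Bob's declarations, and the at most $(1-\omega)w$ declarations of Alice. By~(\ref{eq:count}) for the real strings $A,C$, the number of pairs of $M$ that $S$ meets is at most
\[
w+\frac{1-\omega}{1-\omega+\epsilon}\,w+o(m)\le2w-\epsilon w+o(m).
\]
All but $o(m)$ of the $2w$ members of $S$ are covered by $M$. Hence $S$ contains at least $\epsilon w-o(m)$ whole pairs of $M$.
\end{enumerate}

So at least $\epsilon w-\rho^2m-o(m)$ pairs of $M$ lie inside both $R_m$ and $X\cup M'(X)$. A pair of $M\setminus M'$ lies inside $X\cup M'(X)$ with probability at most $(2\rho)^2$, and $R_m$ contains at most $m/2$ such pairs. The remaining pairs belong to $M\cap M'$ and meet $X\subseteq U$. Their expected number is at least $(\epsilon\rho/8-3\rho^2)m\Pr[U\ne\emptyset]-o(m)$, and $\epsilon\rho/8-3\rho^2=\eta$.
\end{proof}

We now prove part~2 of Theorem~\ref{thm:main}.

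\medskip

\begin{proof}
Let $\delta>0$ be a constant that is small in terms of $\eta$, and let $m_i=\delta^in^{\omega-\epsilon}$ for $0\le i\le\lceil5/\eta\rceil$. Bob plays randomly. At each time $m_i$ both partners make a guess, using fresh independent coins. Let $G_A^i$ be the set of pairs that Alice guessed at times $m_0,\ldots,m_{i-1}$ and that lie inside $R_{m_i}$. Define $G_C^i$ likewise for Carol, and put
\[
\Phi_i=\frac{\E|G_A^i\cap M|+\E|G_C^i\cap M|}{m_i}.
\]
Clearly $0\le\Phi_i\le1$. We obtain a contradiction by showing that $\Phi_{i+1}\ge\Phi_i+\eta/4$ for large $n$.

By Lemma~\ref{lem:filter}, few wrong guesses survive:
\[
\E|G_A^i\setminus M|\le\sum_{j<i}\delta^{2(i-j)}m_j/2+o(m_i)\le\delta m_i .
\]
The same holds for Carol. Given the transcript up to time $m_i$, the sets $G_A^i$ and $G_C^i$ are independent. Let $G'$ be a fresh sample from the distribution of $G_A^i$ given this transcript. It is a union of a bounded number of matchings, and Lemma~\ref{lem:noguess} applies to each of them. Therefore
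\[
\E|G_A^i\cap G_C^i|=\E|G'\cap G_C^i|\le\E|G'\cap M|+\E|G_C^i\setminus M|\le2\delta m_i .
\]

For $x\in R_{m_i}$, let $p_A(x)$ and $p_C(x)$ be the probabilities, given the transcript, that $x$ is covered by $G_A^i$ and by $G_C^i$. A number covered by both lies in a wrong pair or in a common pair. Hence $\E\sum_xp_A(x)p_C(x)\le8\delta m_i$. By Markov's inequality, with probability at least $1-24\sqrt\delta\ge2/3$, at most $m_i/3$ numbers have both $p_A(x)$ and $p_C(x)$ above $\delta^{1/4}$. So for one of the partners, say Carol, the set $\{x\in R_{m_i}:p_C(x)\le\delta^{1/4}\}$ has size at least $m_i/3$ with probability at least $1/3$. Let $U$ be this set when it is that large, and let $U$ be empty otherwise.

By Lemma~\ref{lem:guess}, Carol's guess at time $m_i$ contains an expected number of at least $\eta m_i/3-o(m_i)$ pairs of $M$ that meet $U$. By the definition of $U$, an expected number of at most $\delta^{1/4}m_i$ pairs of $G_C^i$ meet $U$. The other pairs are new. Finally, apply Lemma~\ref{lem:filter} to the correct guesses of each partner, old and new. This gives
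\[
\Phi_{i+1}\ge\Phi_i+\eta/3-\delta^{1/4}-o(1)\ge\Phi_i+\eta/4 .
\]
\end{proof}

\section{Proof of the key agreement theorem}\label{sec:relay}

We use the following result of Holenstein~\cite{H}, in its version for nonuniform adversaries.

\begin{lemma}\label{lem:holenstein}
Let $0<\gamma,\delta<1$ be constants with $\delta>(1-\gamma)/(1+\gamma)$. Suppose that a polynomial time protocol gives each of two parties an unbiased bit, and that the bits are equal with probability at least $(1+\gamma)/2$. Suppose also that, conditioned on equality, every efficient eavesdropper predicts the bit with probability at most $1-\delta/2$, for all large values of the security parameter. Then a key agreement protocol exists.
\end{lemma}

We now prove Theorem~\ref{thm:relay}.

\medskip

\begin{proof}
Assume (1). Key agreement implies one-way functions, and hence pseudorandom functions~\cite{IL,HILL,GGM}. Take the security parameter to be a sufficiently small power of $n$. Alice plays Feige's strategy~\cite{F}, with its constants chosen for error $n^{-2}$ and with a pseudorandom function in place of its string, as in~\cite{MeN}. At halftime the partners agree on a key. Alice uses it as a one-time pad to send her memory, including the key of the function, and Carol continues from there. Replace first the pad and then the function by truly random ones. For an efficient Bob each replacement changes the probability of a fault negligibly, and the result is Feige's strategy. This proves (2), and (2) clearly implies (3).

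Assume (3). Let $m=\lceil\sqrt{sn}\,\rceil$, so that $s=o(m)$ and $m=o(n)$. Consider the following protocol with security parameter $n$.

\begin{enumerate}
\item Alice and Carol choose their strings, and play in public against the random Bob until time $m$. One of them samples Bob's declarations. The transcript includes the halftime conversation.
\item Alice estimates all the quantities $I(y,x)$ of Definition~\ref{def:matching} for $\kappa=0.9$, to within $0.1$, by privately running polynomially many trials. Carol does the same for $\kappa=0.4$.
\item They choose in public a uniform $y\in R_m$, a uniform binary vector $w$ of length $\lceil\log_2(n+1)\rceil$, and a uniform bit $b$. Each takes the $x$ that maximizes her estimate of $I(y,x)$, and outputs $\langle w,x\rangle\oplus b$, where $x$ is written in binary.
\end{enumerate}

Each party can perform step~2 on her own. Carol's trials take place after halftime. A trial on $X$ declares at most $2|X|$ numbers, so Alice's trials end before halftime, except with exponentially small probability.

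Let $M_A$ and $M_C$ be the two induced matchings, and let $G$ consist of the pairs of $M_A\setminus M_C$ inside $R_m$. Apply Lemma~\ref{lem:filter} to $G$ with $\delta=1/2$, once for each of the two matchings. This gives $\frac12\E|G|\le\frac14\E|G|+o(m)$, so $\E|G|=o(m)$. By Lemma~\ref{lem:matching}, with probability $1-o(1)$ the number $y$ has the same mate under both matchings, this mate is in $R_m$, and both parties find it. Their bits are therefore equal with probability $1-o(1)$.

Suppose that for infinitely many $n$, an efficient eavesdropper predicts the common bit with probability at least $0.999$. We construct an efficient Bob who defeats the team. Fix everything except $w$ and $b$. By Markov's inequality, except with probability $0.005+o(1)$, the eavesdropper errs on at most $1/5$ of the choices of $(w,b)$. The functions $\langle w,x\rangle\oplus b$ for different $x$ differ on half of these choices. So Carol's $x$ is then the one that best fits the predictions, and it can be found by exhaustive search in time polynomial in $n$.

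Bob plays randomly until time $m$, and in this way computes a presumed mate for every $y\in R_m$. Let $G'$ be the matching formed by the pairs whose members are presumed mates of each other. The pairs of $G'\cap M_C$ cover all but an expected $(0.01+o(1))m$ members of $R_m$. Bob continues randomly until time $m/2$. Call a free number {\em loose} if it has no free $G'$-mate. By Lemma~\ref{lem:filter}, the expected number of loose numbers at that time is at most $(0.005+o(1))m$. So with probability at least $1/2$ there are at most $0.02m$ of them.

From then on Bob always declares the smallest loose number. One exists, because an odd number of numbers is free whenever it is his turn. The set of loose numbers can be updated from the declarations and $G'$ alone: a declared number is removed if it was loose, and otherwise its mate is added. Hence, given the past at time $m$, if there is no fault then the rest of the game is determined by the state and the loose set at time $m/2$. In particular, so is $R_{m/2}$.

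There are at most $2^{s+0.15m}$ choices of a state and a subset of $R_m$ of size at most $0.02m$. By Lemma~\ref{lem:survive}, each resulting set equals $R_{m/2}$ with probability at most $(\frac12+o(1))^{m/4}$. The product of these bounds is $o(1)$. So the team faults with probability at least $\frac12-o(1)$ for infinitely many $n$, contrary to (3). Thus no such eavesdropper exists, and Lemma~\ref{lem:holenstein}, with $\delta=0.002$ and $\gamma=0.999$, gives (1).

For the last assertion of the theorem, form the same protocol from an arbitrary strategy, disregarding running time. Given the transcript the two outputs are independent. An unbounded eavesdropper can resample Alice's output, and the result equals Carol's output with probability $1-o(1)$. The attack above then applies.
\end{proof}

\section{Discussion}\label{sec:discuss}

Theorem~\ref{thm:main} may be compared with three nearby models.

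\begin{description}
\item[A common string.] Both partners can then run the same algorithm with the same matching. They declare a hole if there is one, and a sampled number otherwise. There are never more than $k$ holes, and from Bob's point of view they are uniformly placed. So with high probability he declares only $O(\log n)$ holes, and $O(\log n)$ samplers suffice. The polynomial cost in Theorem~\ref{thm:main} is therefore due to the lack of a common secret.

\item[Public preparation.] The lower bound is unchanged if the partners have a common random string that Bob also sees, or hold a public conversation before the game. Their private strings remain independent given everything that is public.

\item[An efficient Bob.] If one-way functions exist, each partner can replace her string by a pseudorandom function. The upper bound then holds against an efficient Bob without any read-only memory. If key agreement exists and the partners may talk before the game, they can obtain a common pseudorandom string, and $O(n^\epsilon)$ memory suffices for every $\epsilon>0$.
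\end{description}

Some questions remain open. When $c>a$, our bounds $n^{1-\alpha-o(1)}$ and $\tilde O(n^\alpha)$ do not meet. The lower bound makes no use of the fact that Bob speaks between Carol's declarations and Alice's next ones. Our lower bounds assume an error probability that tends to zero, and we have not proved them for error $1/3$. Finally, we do not know whether beating the exponent of Theorem~\ref{thm:main} against an efficient Bob implies key agreement, as beating linear memory does in the relay game.

\begin{thebibliography}{99}

\bibitem{CGS} A. Chakrabarti, P. Ghosh and M. Stoeckl. Adversarially robust coloring for graph streams. ITCS 2022.

\bibitem{CS} A. Chakrabarti and M. Stoeckl. Finding missing items requires strong forms of randomness. arXiv:2310.03634.

\bibitem{F} U. Feige. A randomized strategy in the mirror game. arXiv:1901.07809.

\bibitem{FKN} E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. Advances in Applied Mathematics 29, 2002.

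\bibitem{GS} S. Garg and J. Schneider. The space complexity of mirror games. ITCS 2019.

\bibitem{GGM} O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. Journal of the ACM 33, 1986.

\bibitem{GHN} O. Gossner, P. Hern\'andez and A. Neyman. Optimal use of communication resources. Econometrica 74, 2006.

\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. SIAM Journal on Computing 28, 1999.

\bibitem{H} T. Holenstein. Key agreement from weak bit agreement. STOC 2005, 664--673.

\bibitem{IL} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.

\bibitem{IR} R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.

\bibitem{JST} H. Jowhari, M. Sa\u{g}lam and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS 2011.

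\bibitem{MaN} R. Magen and M. Naor. Mirror games against an open book player. FUN 2022.

\bibitem{MeN} B. Menuhin and M. Naor. Keep that card in mind: card guessing with limited memory. ITCS 2022.

\end{thebibliography}

\end{document}
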